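# Reducing Interactions Is Automatic for Gradient Attacks Exactly When the Norm Is Euclidean

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods of boosting adversarial transferability have been explained by showing, one at a time, that they produce smaller game-theoretic interactions than the multi-step attack. This paper asks whether an attack built from gradients could have failed that test. We answer the question in the convex quadratic model on which the explanation rests. Under the $\ell_2$ norm, no attack that accumulates past gradients with nonnegative weights has larger interactions than the infinite-step attack of the same norm. If projection is allowed, converged PGD is the maximizer instead. The reduction can raise the transfer utility above that of the infinite-step attack exactly when the target inherits less than one half of the source's curvature, relative to its gradient. Finally, automatic reduction characterizes Euclidean geometry. For every other norm in dimension at least three, the momentum attack can exceed the interactions of an infinite-step attack by an arbitrary factor. We also give an explicit example of this reversal for MI-FGSM.

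## 1 Introduction

Wang et al. [2] observed that adversarial perturbations with smaller Shapley interactions tend to transfer better. Zhang et al. [1] argued that reducing interactions is a mechanism common to twelve transferability-boosting methods. Their analysis replaces the loss by a convex quadratic, removes the sign and clip operations, and compares each method with a baseline. The main baseline is the infinite-step attack, i.e., the gradient flow.

Such a comparison supports the proposed mechanism only if other attacks fail it. We therefore ask:

> *Can an attack that reuses the source model's gradients have larger interactions than the baseline of the same norm?*

We answer this question in the same quadratic model, for all budgets, from three perspectives.

**1. Under the $\ell_2$ norm, the baselines maximize interactions.** The infinite-step attack dominates every attack that accumulates past gradients with nonnegative weights, however the weights are chosen (Theorem 1). Converged projected gradient ascent (PGD) [8] dominates a larger class that allows projection and rescaling (Theorem 2). Within these classes, good and bad attacks pass the test alike.

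**2. The reduction helps only below a sharp threshold.** Let $\kappa$ be the share of the source's curvature that the target inherits, relative to the share of its gradient. An accumulating attack can transfer better than the infinite-step attack exactly when $\kappa<1/2$. For PGD the threshold is $\kappa=1$ (Theorem 3).

**3. Under every non-Euclidean norm, the reduction can fail without bound.** In dimension at least three, this happens for the momentum attack with any decay factor and any number of steps $m\ge2$ (Theorem 4). In particular, the sign operation can reverse the comparison (Proposition 2). One comparison does survive in all norms: the plain multi-step attack has interactions at least as large as the single-step attack (Proposition 3).

**Contributions.**

- We replace method-by-method comparisons with two extremal theorems at equal norm. They include two comparisons whose proofs are acknowledged to be incomplete in [1].
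- We determine the norms for which the reduction is guaranteed, and the targets for which it can help.

All results concern the quadratic model. They do not dispute the correlations measured on trained networks in [1, 2].

## 2 Related work

**Interactions and transferability.** The interaction index is due to Grabisch and Roubens [9]. Wang et al. [2] and Yuan et al. [3] compared particular attacks through low-order expansions in the Hessian. Zhang et al. [1] derived the closed form of the infinite-step attack used below. They compared momentum and reverse-perturbation attacks with the multi-step attack at equal accumulated step size. In that comparison those attacks are smaller in every eigendirection, so the direction of a perturbation is not separated from its size.

**First-order methods on quadratics.** Beck and Vaisbourd [10] introduced first-order conic methods for the trust-region problem, and our second class is a version with memory. They and Carmon and Duchi [11] used the invariance of an orthant to prove convergence. Theorem 2 needs a finer invariant cone. Ali et al. [12] compared gradient flow with ridge regression through spectral filters. The single-crossing criterion and the hazard rate order are classical [13].

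**General norms.** Weigand et al. [14] identified the small-step limit of sign attacks with a differential inclusion, which we adopt. The geometric inputs to Theorem 4 are a Blaschke–Kakutani characterization of ellipsoids, in the form given by James [15], and a theorem of Ewald, Larman and Rogers [16].

## 3 The relationship between the baselines and interactions

**Attacking utility and interactions.** Following [1], a perturbation $\delta\in\mathbb R^n$ increases the loss by
$$v(\delta)=g^T\delta+\tfrac12\delta^TH\delta,$$
where $g\neq0$ and $H$ is positive semidefinite. The Shapley interaction between units $a\ne b$ is $I_{ab}=\delta_aH_{ab}\delta_b$. With the convention of [1] for $a=b$, the sum of interactions is
$$I(\delta)=\sum_{a,b}I_{ab}=\delta^TH\delta .$$
We write $I^\circ$ for the sum over $a\ne b$. If $H$ has constant diagonal, comparisons at equal $\ell_2$ norm are the same for $I$ and $I^\circ$.

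**Spectral coordinates.** Projecting $g$ onto the eigenspaces of $H$ gives $g=\sum_{i=1}^r\gamma_ie_i$. Here $\gamma_i>0$, and the $e_i$ are orthonormal eigenvectors with eigenvalues $0\le\lambda_1<\dots<\lambda_r$. Thus $r=1$ means that $g$ is an eigenvector. Every perturbation in this section has the form $\delta=\sum_i d_ie_i$.

For two such vectors $\delta$ and $f=\sum_i f_ie_i$ of equal norm, write
$$\delta\preceq f\quad\text{if}\quad\sum_{i\ge k}d_i^2\le\sum_{i\ge k}f_i^2\ \text{ for all }k.$$
If numbers $c_i$ have sum zero and nonpositive tail sums, then for every nondecreasing sequence $\varphi$,
$$\sum_i\varphi_ic_i=\sum_{k\ge2}(\varphi_k-\varphi_{k-1})\sum_{i\ge k}c_i\le0.\tag{1}$$
In particular, $\delta\preceq f$ implies $I(\delta)\le I(f)$.

### 3.1 Two classes of attacks

An attack is a finite sequence $0=\delta^{(0)},\dots,\delta^{(m)}$ with output $\delta^{(m)}$. Its gradients are $g^{(k)}=g+H\delta^{(k)}$. A *weight* is a matrix $\omega(H)$, where $\omega$ is nonnegative and nonincreasing on the spectrum of $H$. Nonnegative scalars are the main example.

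**Definition 1.** An attack is *accumulating* if there are weights $A_{kj}$ such that, for all $k$,
$$\delta^{(k+1)}=\delta^{(k)}+\sum_{j\le k}A_{kj}g^{(j)}.$$
It is *$\epsilon$-conic* if there are weights $A_{kj}$ such that, for all $k$,
$$\delta^{(k+1)}=\sum_{j\le k}A_{kj}g^{(j)}\qquad\text{and}\qquad\|\delta^{(k+1)}\|_2\le\epsilon .$$

The weights may be adaptive or random, and may be chosen with full knowledge of $g$ and $H$. If an accumulating attack is projected onto the $\epsilon$-ball after each step, it becomes $\epsilon$-conic.

### 3.2 The baselines maximize interactions

**The infinite-step attack.** At time $\beta$, the flow $\dot\delta=g+H\delta$ started at zero reaches
$$\sum_iE_\beta(\lambda_i)\gamma_ie_i,\qquad E_\beta(\lambda)=\int_0^\beta e^{\lambda s}\,ds .$$
Its norm increases strictly from $0$ to $\infty$. Let $\delta^{\rm flow}_\epsilon$ denote the point of norm $\epsilon$ on this curve.

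**Theorem 1.** (**The infinite-step attack is extremal,** proof in Appendix A.) *Let $\delta$ be the output of an accumulating attack, and let $\epsilon=\|\delta\|_2>0$. Then $\delta\preceq\delta^{\rm flow}_\epsilon$. Hence $I(\delta)\le I(\delta^{\rm flow}_\epsilon)$, and the inequality is strict if $r\ge2$.*

The proof assigns to each eigendirection the time at which the flow reaches the attack's coordinate. These times decrease with the eigenvalue. For attacks given by a fixed filter, this property is also necessary.

**Proposition 1.** (Proof in Appendix A.) *Let $n\ge2$ and $D:[0,\infty)\to(0,\infty)$. Define $t(\lambda)$ by $D(\lambda)=E_{t(\lambda)}(\lambda)$. The perturbation $\delta=D(H)g$ satisfies $I(\delta)\le I(\delta^{\rm flow}_{\|\delta\|_2})$ for all $g,H$ if and only if $t$ is nonincreasing.*

**Converged PGD.** PGD sets $\delta^{(k+1)}$ to the projection of $\delta^{(k)}+\alpha g^{(k)}$ onto the $\epsilon$-ball. It converges to
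$$\delta^{\rm pgd}_\epsilon=\sum_i\frac{\gamma_i}{\nu-\lambda_i}e_i,\tag{2}$$
where $\nu>\lambda_r$ is the unique value that gives norm $\epsilon$. This is essentially known [10, 11], and Appendix B recalls the argument.

**Theorem 2.** (**Converged PGD is extremal,** proof in Appendix B.) *Let $\delta\neq0$ be the output of an $\epsilon$-conic attack. Then $\epsilon\delta/\|\delta\|_2\preceq\delta^{\rm pgd}_\epsilon$. Hence*
$$I(\delta)\le\frac{\|\delta\|_2^2}{\epsilon^2}\,I(\delta^{\rm pgd}_\epsilon).$$

This does not follow from the optimality of PGD, which maximizes $v$ and not $I$. When $r\ge2$, the vector $\epsilon e_r$ has larger interactions than $\delta^{\rm pgd}_\epsilon$. The theorem shows that no conic attack reaches such a vector.

### 3.3 When smaller interactions improve transferability

Consider a random target whose utility is also quadratic. Suppose its expected gradient is $\rho g$ and its expected Hessian is $\rho\kappa H+c\,\mathrm{Id}$, with $\rho>0$. At a fixed norm, the expected transfer utility is an increasing affine function of
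$$v_\kappa(\delta)=g^T\delta+\tfrac\kappa2I(\delta).$$

**Theorem 3.** (**Sharp thresholds,** proof in Appendix C.) *Consider outputs $\delta$ of norm $\epsilon$.*

1. *If $\kappa\ge1/2$, every accumulating attack has $v_\kappa(\delta)\le v_\kappa(\delta^{\rm flow}_\epsilon)$.*
2. *If $r\ge2$ and $\kappa<\frac12-\frac1{4m}$, gradient ascent with $m$ equal step sizes has $v_\kappa(\delta)>v_\kappa(\delta^{\rm flow}_\epsilon)$ for all sufficiently small $\epsilon$.*
3. *The inequality $v_\kappa(\delta)\ge v_\kappa(\delta^{\rm flow}_\epsilon)$ holds for all instances, all budgets and all accumulating attacks with scalar weights if and only if $\kappa\le0$.*
4. *If $\kappa\ge1$, every $\epsilon$-conic attack has $v_\kappa(\delta)\le v_\kappa(\delta^{\rm pgd}_\epsilon)$. If $0\le\kappa<1$ and $r\ge2$, some $\epsilon$-conic attack does strictly better.*

For $\kappa\ge1/2$, the infinite-step attack therefore has both the largest interactions and the largest transfer utility in its class.

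## 4 Unifying previous attacks

The following attacks are accumulating under the $\ell_2$ norm. Theorem 1 applies to them, and Theorem 2 applies to their projected versions. The non-strict inequalities pass to infinite-step limits.

- **M1: Single-step and multi-step attacks.** Any step sizes are allowed, with or without gradient normalization.
- **M2: Momentum (MI) Attack** [4]. Each step is a nonnegative combination of past gradients, for every decay factor and with the normalizations retained.
- **M3: Variance-reduced Attack** [5]. Averaging an affine gradient over mean-zero noise leaves it unchanged. In this model the attack coincides with M1.
- **M4: Reverse adversarial perturbation** [6]. In the form analyzed in [1], $s$ inner descent steps of size $\eta$ replace $g^{(k)}$ by $(\mathrm{Id}-\eta H)^sg^{(k)}$. This matrix is a weight when $\eta\|H\|\le1$.
- **M5: Intermediate level Attack** [7]. In the approximation of [1], a weaker multi-step perturbation is multiplied by a factor of at least one. This is one more accumulating step.
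- **M6: Interaction-reduced Attack** [1, 2]. For $0\le\zeta\le1/2$, the gradient of $v-\zeta I$ is $2\zeta g^{(0)}+(1-2\zeta)g^{(k)}$.

The single-step case of M1 and the case M5 are the equal-norm comparisons left incomplete in [1].

Two further methods, LinBP and the patch-wise attack, are analyzed in [1] for binary classification. There $H$ has rank one and $g$ is its top eigenvector, so the flow maximizes $I$ among all vectors of its norm. Our classes do not otherwise cover methods that change the network, its backward pass or the clean input.

## 5 Interactions under general norms

Let $\|\cdot\|$ be any norm on $\mathbb R^n$, let $N$ be its dual norm, and put
$$J(u)=\{w:\|w\|\le1,\ u^Tw=N(u)\}.$$
Fix a selection $\operatorname{dir}(u)\in J(u)$. For the $\ell_\infty$ norm, the sign operation is such a selection. The MI Attack with decay $\mu\ge0$ and step size $\alpha>0$ is
$$p^{(k)}=\mu p^{(k-1)}+\frac{g^{(k)}}{\|g^{(k)}\|_1},\qquad\delta^{(k+1)}=\delta^{(k)}+\alpha\operatorname{dir}(p^{(k)}),\qquad p^{(-1)}=0.\tag{3}$$
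With the usual budget $\epsilon=m\alpha$, clipping is never active. An *infinite-step attack* is an absolutely continuous solution of
$$\dot\delta(t)\in J(g+H\delta(t)),\qquad\delta(0)=0.\tag{4}$$
A norm is *Euclidean* if it comes from an inner product.

**Theorem 4.** (**The reduction characterizes Euclidean norms,** proof in Appendix D.) *Fix $n\ge3$, $m\ge2$, $\alpha>0$, $\mu\ge0$, a norm and a selection. Let $\delta^{(m)}$ be the output of (3).*

1. *If the norm is Euclidean, then for all $g,H$ we have $I(\delta^{(m)})\le I(\delta(t))$ whenever $\|\delta(t)\|=\|\delta^{(m)}\|$.*
2. *Otherwise, for every $C>0$ there are $g$, a positive semidefinite $H$ of rank two, and an infinite-step attack on $[0,T]$ with $T\ge\|\delta(T)\|\ge m\alpha$, such that*
$$I(\delta^{(m)})>C\max_{0\le t\le T}I(\delta(t)).$$

The best constant in the comparison is thus either $1$ or $\infty$, even for norms arbitrarily close to $\ell_2$. Part 2 covers both equal norm and equal accumulated step size.

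For a general norm, (4) may have several solutions. The solution in part 2 is unique if $J$ is single-valued and locally Lipschitz away from zero. It can also be arranged to be unique for every $\ell_p$ norm with $1<p<\infty$, $p\neq2$. For $\ell_\infty$, the next example uses the discrete algorithms and does not depend on how ties are broken.

**Proposition 2.** (**MI-FGSM can enlarge interactions,** proof in Appendix E.) *Let $m\ge4$, $\epsilon=m$, $K>10$, and*
$$g=\begin{pmatrix}1000\\3/4\\9/4\end{pmatrix},\qquad H=\begin{pmatrix}K+7&-1&-K-1\\-1&1&-1\\-K-1&-1&K\end{pmatrix}.$$
*For every positive integer $q$, all iterates of clipped sign ascent from zero with step size $1/q$ satisfy $I\le10m^2$. The output of MI-FGSM with $\alpha=\mu=1$ and $m$ steps satisfies $I\ge(K-10)(2m-6)^2$. At equal $\ell_\infty$ norm, the difference in $I^\circ$ also tends to infinity with $K$.*

By contrast, the comparison between the single-step and multi-step attacks holds in every norm.

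**Proposition 3.** (Proof in Appendix F.) *For any norm, let $\delta^{(k+1)}=\delta^{(k)}+\alpha_kw_k$ with $\alpha_k>0$ and $w_k\in J(g^{(k)})$. Put $\beta=\sum_{k<m}\alpha_k$. Then $\|\delta^{(m)}\|\le\beta$, and*
$$v(\delta^{(m)})\ge v(\beta w_0),\qquad I(\delta^{(m)})\ge I(\beta w_0).$$

## 6 Conclusion

In the quadratic model with a Euclidean norm, the two standard baselines have the largest interactions in their classes. Showing that another member of these classes reduces interactions therefore does not distinguish it from the rest. Whether the reduction helps depends on the curvature shared with the target. Under every other norm in dimension at least three, the reduction itself can fail. The counterexamples are worst-case instances, and we leave open how often the reversal occurs on trained networks.

## Appendix A. Proof that the infinite-step attack is extremal

By induction, all iterates of an accumulating attack have nonnegative spectral coordinates, and these are nondecreasing in $k$. We may therefore define $t_i\ge0$ by $d_i=\gamma_iE_{t_i}(\lambda_i)$, where the $d_i$ are the coordinates of the output.

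**Lemma 1.** *We have $t_1\ge\dots\ge t_r$. If $\delta\ne0$ and $r\ge2$, then $t_1>t_2$.*

*Proof.* Fix $i<i'$, and write $\lambda=\lambda_i$, $\lambda'=\lambda_{i'}$, and
$$x_k=e_i^T\delta^{(k)}/\gamma_i,\qquad x'_k=e_{i'}^T\delta^{(k)}/\gamma_{i'}.$$
Define $\Psi$ on $[0,\infty)$ by $\Psi(E_t(\lambda))=E_t(\lambda')$. Then $\Psi'(E_t(\lambda))=e^{(\lambda'-\lambda)t}$, so $\Psi$ is strictly convex. Since $1+\lambda E_t(\lambda)=e^{\lambda t}$, we also have
$$1+\lambda'\Psi(x)=(1+\lambda x)\Psi'(x).$$

We show by induction that $x_k'\le\Psi(x_k)$. Both sides vanish for $k=0$. Assume the inequality for all $j\le k$, and write $A_{kj}=\omega_j(H)$. Then
$$\begin{aligned}
x'_{k+1}-x'_k&=\sum_{j\le k}\omega_j(\lambda')(1+\lambda'x'_j)\le\sum_{j\le k}\omega_j(\lambda)(1+\lambda x_j)\Psi'(x_j)\\
&\le\Psi'(x_k)(x_{k+1}-x_k)\le\Psi(x_{k+1})-\Psi(x_k).
\end{aligned}$$
The second inequality uses $x_j\le x_k$. This completes the induction and gives $t_{i'}\le t_i$.

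The last inequality is strict whenever $x_{k+1}>x_k$. Summing over $k$ shows that $t_i>0$ implies $t_{i'}<t_i$. If $\delta\ne0$, the largest time $t_1$ is positive. ∎

**Proof of Theorem 1.** Let $f=\delta^{\rm flow}_\epsilon$, reached at time $\beta$. The numbers $c_i=d_i^2-f_i^2$ sum to zero and have the signs of $t_i-\beta$. By Lemma 1 they are first nonnegative and then nonpositive. All their tail sums are therefore nonpositive, so $\delta\preceq f$.

If $r\ge2$, then $t_1>t_2$, so the $c_i$ do not all vanish and some tail sum is negative. Equation (1) with $\varphi_i=\lambda_i$ gives $I(\delta)<I(f)$. ∎

**Proof of Proposition 1.** The argument just given proves sufficiency. Conversely, suppose $\lambda<\lambda'$ and $t(\lambda)<t(\lambda')$. Take an instance with $r=2$ and these two eigenvalues. Equality of norms forces $t(\lambda)<\beta<t(\lambda')$. Hence $I(\delta)-I(f)=(\lambda'-\lambda)(d_2^2-f_2^2)>0$. ∎

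## Appendix B. Proof that converged PGD is extremal

**The limit (2).** PGD iterates have nonnegative spectral coordinates. Convexity of $v$ and the projection inequality give
$$v(\delta^{(k+1)})-v(\delta^{(k)})\ge(g^{(k)})^T(\delta^{(k+1)}-\delta^{(k)})\ge\|\delta^{(k+1)}-\delta^{(k)}\|_2^2/\alpha.$$
Since $v$ is bounded on the ball, every limit point $\delta$ is a fixed point. Its gradient has positive coordinates, so $\|\delta\|_2=\epsilon$ and $g+H\delta=\nu\delta$ for some $\nu$. The equations $(\nu-\lambda_i)d_i=\gamma_i>0$ force $\nu>\lambda_r$. This determines the limit point uniquely.

**An invariant cone.** Put $f=\delta^{\rm pgd}_\epsilon$ and $x_i=\lambda_i/\nu\in[0,1)$. Represent a vector $\delta$ by the ratios $R_i=d_i/f_i$. Since $\gamma_i=(\nu-\lambda_i)f_i$, the gradient $g+H\delta$ is represented by $\nu S$, where
$$S_i=1-x_i+x_iR_i.$$
Let $\mathbb E_k$ denote the average over $i\ge k$ with weights proportional to $f_i^2$. Set
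$$M_k(R)=(\mathbb E_kR_i^2)^{1/2},\qquad\mathcal C=\{R:R_k\ge M_k(R)\text{ for all }k\}.$$
Note that $M_1(R)=\|\delta\|_2/\epsilon$. The inequalities defining $\mathcal C$ express the hazard rate order between the masses $d_i^2$ and $f_i^2$.

**Lemma 2.**

1. *$\mathcal C$ is a convex cone. It is closed under coordinatewise multiplication by nonnegative nonincreasing sequences.*
2. *If $R\in\mathcal C$, then $M_1(R)\ge\dots\ge M_r(R)$.*
3. *If $R\in\mathcal C$ and $M_1(R)\le1$, then $S\in\mathcal C$.*

*Proof.* For part 1, each $M_k$ is a seminorm, so $\mathcal C$ is a convex cone. If $\omega$ is nonnegative and nonincreasing, then $M_k(\omega R)\le\omega_kM_k(R)\le\omega_kR_k$.

For part 2, $M_k^2$ is an average of $R_k^2$ and $M_{k+1}^2$ with positive weights. Thus $R_k\ge M_k$ implies $M_{k+1}\le M_k$.

For part 3, fix $k$ and put $M=M_k(R)$. By part 2, $M\le1$. If $M=0$, then $S_i=1-x_i\le S_k$ for $i\ge k$, so $M_k(S)\le S_k$.

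Suppose $M>0$. The numbers $f_i^2(R_i^2-M^2)$, $i\ge k$, sum to zero and have nonpositive tail sums by part 2. Equation (1) gives
$$\mathbb E_k[x_iR_i^2]\le M^2\,\mathbb E_k[x_i].$$
The sequence $b_i=1-x_i+x_iM$ is positive and nonincreasing, because $M\le1$. For $i\ge k$, the Cauchy–Schwarz inequality gives
$$S_i^2\le b_i\Big(1-x_i+\frac{x_iR_i^2}{M}\Big)\le b_k\Big(1-x_i+\frac{x_iR_i^2}{M}\Big).$$
Averaging yields $M_k(S)^2\le b_k\mathbb E_k[b_i]\le b_k^2$. Finally, $b_k\le S_k$ because $M\le R_k$. ∎

**Proof of Theorem 2.** The initial iterate is represented by $0\in\mathcal C$. Suppose that $\delta^{(0)},\dots,\delta^{(k)}$ are represented in $\mathcal C$. They lie in the $\epsilon$-ball, so their gradients are represented in $\mathcal C$ by Lemma 2(3). By Lemma 2(1), so is $\delta^{(k+1)}$.

For the output, Lemma 2(2) gives $M_k\le M_1$ for all $k$, that is,
$$\sum_{i\ge k}d_i^2\le\frac{\|\delta\|_2^2}{\epsilon^2}\sum_{i\ge k}f_i^2 .\qquad∎$$

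## Appendix C. Proof of the transferability thresholds

For any $f$ with positive spectral coordinates, direct expansion gives
$$2\big(v_\kappa(\delta)-v_\kappa(f)\big)=\sum_i\varphi_i(d_i^2-f_i^2)-\sum_i\frac{\gamma_i}{f_i}(d_i-f_i)^2,\qquad\varphi_i=\frac{\gamma_i}{f_i}+\kappa\lambda_i.\tag{5}$$

**Part 1.** For the flow at time $\beta$,
$$\varphi_i=\frac{\lambda_i}2\coth\frac{\beta\lambda_i}2+\Big(\kappa-\frac12\Big)\lambda_i,$$
with value $1/\beta$ when $\lambda_i=0$. The function $x\coth x$ is increasing on $[0,\infty)$, so $\varphi$ is nondecreasing for $\kappa\ge1/2$. By Theorem 1 and (1), the right side of (5) is nonpositive.

**Part 2.** Dividing $v$ by $\|g\|_2$, we may assume $\|g\|_2=1$. Put $b=Hg-(g^THg)g$, which is nonzero because $r\ge2$. At total step size $t$, both attacks have the form $tg+ct^2Hg+O(t^3)$. Here $c=\frac12-\frac1{2m}$ for $m$ steps, and $c=\frac12$ for the flow.

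At norm $\epsilon$, such a vector equals $\epsilon\big(\sqrt{1-\|z\|_2^2}\,g+z\big)$, where $z\perp g$ and $z=c\epsilon b+O(\epsilon^2)$. Therefore
$$v_\kappa=\epsilon+\frac\kappa2\epsilon^2g^THg+\Big(\kappa c-\frac{c^2}2\Big)\epsilon^3\|b\|_2^2+O(\epsilon^4).$$
The cubic coefficient is larger for $m$ steps exactly when $\kappa<\frac12-\frac1{4m}$.

**Part 3.** Let $f=\delta^{\rm flow}_\epsilon$. With scalar weights, $d_i/\gamma_i$ is a polynomial in $\lambda_i$ with nonnegative coefficients. Hence $\gamma_i/(d_i+f_i)$ is nonincreasing in $i$. Theorem 1 and (1) give
$$g^T(\delta-f)=\sum_i\frac{\gamma_i}{d_i+f_i}(d_i^2-f_i^2)\ge0.$$
Together with $I(\delta)\le I(f)$, this proves the inequality for $\kappa\le0$.

For $\kappa>0$, take $g=(1,1)$ and $H=\operatorname{diag}(0,1)$, and let $\epsilon\to\infty$. The single-step attack has $v_\kappa=\kappa\epsilon^2/4+O(\epsilon)$. The flow $(\beta,e^\beta-1)$ has $v_\kappa=\kappa\epsilon^2/2+O(\epsilon)$, which is larger.

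**Part 4.** For $f=\delta^{\rm pgd}_\epsilon$ we have $\varphi_i=\nu+(\kappa-1)\lambda_i$. Theorem 2, (1) and (5) prove the claim for $\kappa\ge1$.

Let $0\le\kappa<1$. PGD applied to $v_\kappa$ uses the gradient $(1-\kappa)g^{(0)}+\kappa g^{(k)}$, so it is $\epsilon$-conic. By the argument in Appendix B, it converges to a vector $f'$ of norm $\epsilon$ with $\gamma_i/f_i'=\nu'-\kappa\lambda_i$. The projection is active near $f'$, so all late iterates have norm $\epsilon$.

Since $r\ge2$ and $\kappa\neq1$, we have $f'\ne\delta^{\rm pgd}_\epsilon$. Apply (5) with $f'$ in place of $f$ and with $\delta=\delta^{\rm pgd}_\epsilon$. Now $\varphi$ is constant, so the first sum vanishes and $v_\kappa(\delta^{\rm pgd}_\epsilon)<v_\kappa(f')$. A sufficiently late iterate is the required output. ∎

## Appendix D. Proof that the reduction characterizes Euclidean norms

If the norm is Euclidean, a linear change of variables turns it into $\ell_2$ and preserves the values of $v$ and $I$. Then (3) is accumulating and (4) is a time change of the gradient flow. Part 1 follows from Theorem 1.

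For part 2 we use three published results.

- **James [15].** A real normed space $(V,N)$ of finite dimension at least three is Euclidean if, for every $h\ne0$, there is a hyperplane $Y$ through $0$ such that $N(y+sh)\ge N(y)$ for all $y\in Y$ and $s\in\mathbb R$.
- **Ewald–Larman–Rogers [16].** The directions of the line segments in the boundary of a convex body form a null subset of the sphere.
- **Existence of solutions [17].** If $F$ is a bounded set-valued map on $\mathbb R^n$ with closed graph and nonempty convex values, then $\dot y\in F(y)$ has a solution on $[0,\infty)$ from every initial point.

The map $J$ has all the properties required in the last statement.

We find a direction $h$ and a non-planar surface of gradients that separates ascent along $h$ from ascent along $-h$. We then give the loss a large curvature along $h$. A suitable flow stays near the surface, while the discrete attack leaves it.

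**Step 1: a non-planar surface.** The dual norm $N$ is not Euclidean. By the parallelogram criterion, it is not Euclidean on some three-dimensional subspace $V$. The unit vectors $h\in V$ that admit a plane $Y\subset V$ as in James's theorem form a closed set, by compactness of the set of planes. Its complement is therefore open and nonempty. By [16], we can choose $h$ in this complement so that the unit sphere of $(V,N)$ contains no segment parallel to $h$.

On each line $u+\mathbb Rh$ in $V$, the norm $N$ now has exactly one minimizer. Let $\Gamma$ be the set of these minimizers. It is invariant under multiplication by scalars. By uniqueness of the minimizers, it is the graph of a continuous function over any plane complementary to $h$. By the choice of $h$, it is not a plane.

A locally linear function on a punctured plane is linear, by connectedness. Hence there is $u_0\in\Gamma$ with $N(u_0)=1$ near which $\Gamma$ coincides with no plane through $0$.

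The sets $U^\pm=\Gamma\pm(0,\infty)h$ are open cones in $V$. If $u=y+sh$ with $y\in\Gamma$ and $s\neq0$, then every $w\in J(u)$ satisfies
$$N(u)>N(y)\ge w^Ty=N(u)-s\,h^Tw.$$
Consequently,
$$\pm h^Tw>0\qquad\text{for }u\in U^\pm,\ w\in J(u).\tag{6}$$

Choose $a\in V$ with $N(a-u_0)\le1/6$ such that $u_0,a,h$ is a basis. Give the point $u_0+\xi a+\eta h$ the coordinates $(\xi,\eta)$. In this affine plane, $\Gamma$ is a continuous graph $\eta=\phi(\xi)$ with $\phi(0)=0$. By homogeneity and the choice of $u_0$, the function $\phi$ is not affine on any neighborhood of $0$.

Choose a rectangle $B=\{|\xi|\le\xi_1,\ |\eta|\le\eta_1\}$ with $|\phi|<\eta_1$ on $[-\xi_1,\xi_1]$. Take it so small that
$$N(u-u_0)\le\tfrac16,\qquad\mu\|u-u'\|_1\le\tfrac12\|u'\|_1\qquad\text{for all }u,u'\in B.\tag{7}$$
For $u\in B$ and $w\in J(u)$, we then have
$$\tfrac12\le N(u)-N(a-u)\le a^Tw\le N(a)\le2.\tag{8}$$
Set
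$$\tau_0=\frac{\xi_1}{2m\alpha},\qquad\xi_0=-\frac{\alpha\tau_0}{8(1+\mu)}\in(-\xi_1,0).$$

**Step 2: a flow with bounded interactions.** For $K\ge1$, let $H_K=aa^T+Khh^T$ and $\bar u=u_0+\xi_1a$. Solve the backward inclusion
$$\dot y\in-J(\bar u+H_Ky),\qquad y(0)=0.$$
The point $u=\bar u+H_Ky$ stays in the affine plane. Its coordinates satisfy $\dot\xi=-a^Tw$ and $\dot\eta=-Kh^Tw$ with $w\in J(u)$.

By (6), this point cannot leave $B$ through the top or bottom edge. By (8), $\xi$ decreases at rate at least $1/2$. It therefore reaches $\xi=\xi_0$ at a finite time $T_K$, at a point $g_K\in B$.

For $0<\tau\le\tau_0$, consider the instance $(g,H)=(g_K,\tau H_K)$. The curve
$$\delta(t)=\frac{y(T_K-\tau t)-y(T_K)}{\tau},\qquad0\le t\le T=T_K/\tau,$$
solves (4), and its gradient stays in $B$. The two coordinates of that gradient differ from those of $g_K$ by $\tau a^T\delta(t)$ and $\tau Kh^T\delta(t)$. Hence
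$$I(\delta(t))\le\frac{4\xi_1^2}{\tau}+\frac{4\eta_1^2}{\tau K},\qquad T\ge\|\delta(T)\|\ge\frac{a^T\delta(T)}{N(a)}\ge\frac{\xi_1}{2\tau}\ge m\alpha.\tag{9}$$
It remains to find a fixed $\tau$ for which $I(\delta^{(m)})$ is unbounded in $K$.

**Step 3: the second step leaves the surface.** The first direction $w_K=\operatorname{dir}(g_K/\|g_K\|_1)$ does not depend on $\tau$. Pass to a sequence $K\to\infty$ along which
$$g_K\to\hat g\in B,\qquad w_K\to\hat w\in J(\hat g),\qquad Kh^Tw_K\to\sigma\in[-\infty,\infty].$$
The second gradient is
$$g^{(1)}=g_K+\alpha\tau\big[(a^Tw_K)a+K(h^Tw_K)h\big].$$
We claim that for some $\tau\in(0,\tau_0]$, after replacing $h$ by $-h$ if necessary,
$$h^T\hat w\ge0\qquad\text{and}\qquad p^{(1)}\text{ converges to a point of }U^+.\tag{10}$$

Suppose first that $\sigma$ is infinite. We may assume $\sigma=+\infty$. Then $h^T\hat w\ge0$, so $\hat g\notin U^-$ by (6). For any $\tau$,
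$$p^{(1)}\to\mu\frac{\hat g}{\|\hat g\|_1}+\frac h{\|h\|_1}\in U^+.$$

Suppose now that $\sigma$ is finite, so that $h^T\hat w=0$. Put $z=(a^T\hat w)a+\sigma h$. Then $g^{(1)}\to\hat g+\alpha\tau z\neq0$, and $p^{(1)}$ converges to a positive multiple of
$$P(\tau)=\hat g+s(\tau)z,\qquad s(\tau)=\frac{\alpha\tau}{1+\mu\|\hat g+\alpha\tau z\|_1/\|\hat g\|_1}.$$
It suffices to find $\tau$ with $P(\tau)\notin\Gamma$. Assume instead that $P(\tau)\in\Gamma$ for all $\tau\in(0,\tau_0]$, and put $s_0=s(\tau_0)$.

By (8), the $\xi$-coordinate of $P(\tau_0)$ lies in $[\xi_0,\xi_0+2\alpha\tau_0]\subset[-\xi_1,\xi_1]$. Since $P(\tau_0)\in\Gamma$, it follows that $P(\tau_0)\in B$. The triangle inequality and (7) give
$$\alpha\tau_0\le(1+\mu)s_0+\alpha\tau_0\frac{\mu\|s_0z\|_1}{\|\hat g\|_1}\le(1+\mu)s_0+\frac{\alpha\tau_0}2.$$
Thus $s_0\ge4|\xi_0|$. By (8), the $\xi$-coordinate of $P(\tau_0)$ is at least $|\xi_0|$.

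The function $s(\tau)$ is continuous and tends to zero with $\tau$. So $\Gamma$ contains the segment $\hat g+(0,s_0]z$, and $\phi$ is affine on $(-|\xi_0|,|\xi_0|]$. This contradicts Step 1 and proves (10).

**Step 4: later steps do not return.** Fix $\tau$ as in (10). Suppose that $p^{(1)},\dots,p^{(k)}$ converge to points of $U^+$. By (6) and the closed graph of $J$,
$$\liminf_K h^T\operatorname{dir}(p^{(i)})>0\qquad(1\le i\le k).$$
Since $h^T\hat w\ge0$, we obtain $\liminf_K h^T\delta^{(k+1)}>0$. Moreover,
$$g^{(k+1)}=\tau K(h^T\delta^{(k+1)})h+O(1),$$
so $p^{(k+1)}$ converges to $\mu\lim p^{(k)}+h/\|h\|_1\in U^+$.

By induction, $\liminf_K h^T\delta^{(m)}>0$. Therefore
$$I(\delta^{(m)})\ge\tau K(h^T\delta^{(m)})^2\to\infty,$$
while the bound in (9) stays finite. This proves Theorem 4. ∎

**Uniqueness for $\ell_p$.** Let $1<p<\infty$ with $p\ne2$, and let $q$ be the conjugate exponent. Take $V$ to be the span of the first three coordinates and $h=(1,1,1)$. Then
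$$\Gamma=\Big\{u:\sum_{i=1}^3\operatorname{sign}(u_i)|u_i|^{q-1}=0\Big\}.$$
This surface is not planar near $(1,1,-2^{1/(q-1)})$, so we may take $u_0$ proportional to that point. The gradients along every solution of (4) stay in $V$, and $J$ is smooth on $V$ near $u_0$. For small $B$, the solution in Step 2 is therefore unique.

## Appendix E. Proof that MI-FGSM can enlarge interactions

For $\delta=(x,y,z)$ we have
$$I(\delta)=(K-10)(x-z)^2+(4x-3z)^2+(x-y+z)^2,\tag{11}$$
so $H$ is positive definite. The gradient is
$$\Big(1000+K(x-z)+7x-y-z,\quad\tfrac34-x+y-z,\quad\tfrac94-x-y-K(x-z)\Big).$$

**Clipped sign ascent.** All coordinates are multiples of $1/q$. We show by induction that
$$x=z,\qquad|y|\le x,\qquad x+y\le2.$$
Under these conditions, the first and third gradient components are positive. So $x$ and $z$ increase together until both are clipped at $m$, and $|y|\le x$ is preserved.

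If $x<1$, the next iterate has $x\le1$ and hence $x+y\le2$. If $x\ge1$, the second gradient component is at most $\frac34-x<0$, so $x+y$ does not increase. This completes the induction. By (11), $I=x^2+(2x-y)^2\le10m^2$.

**MI-FGSM.** The first four steps are as follows.

| $k$ | $\delta^{(k)}$ | $g^{(k)}$ | $\operatorname{sign}p^{(k)}$ |
|---|---|---|---|
| 0 | $(0,0,0)$ | $(1000,\ 3/4,\ 9/4)$ | $(+,+,+)$ |
| 1 | $(1,1,1)$ | $(1005,\ -1/4,\ 1/4)$ | $(+,+,+)$ |
| 2 | $(2,2,2)$ | $(1010,\ -5/4,\ -7/4)$ | $(+,-,+)$ |
| 3 | $(3,1,3)$ | $(1017,\ -17/4,\ -7/4)$ | $(+,-,-)$ |

To check the last column, multiply the gradients by four. The partial sums of their second components are $3,2,-3,-20$, and those of their third components are $9,10,3,-4$. The normalization factors $1003/\|g^{(k)}\|_1$ lie in $[0.98,1]$, so they change each partial sum by less than $1$.

For $k\ge4$, the gradient at $(k,4-k,6-k)$ has signs $(+,-,-)$. The momentum keeps these signs, and $\delta^{(m)}=(m,4-m,6-m)$. Equation (11) gives the stated lower bound.

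Finally, $I^\circ=-2Kxz+O(m^2)$ on the cube, uniformly in $K$. Sign ascent has norm $m$ exactly when $x=z=m$. The difference in $I^\circ$ is then $2Km(2m-6)+O(m^2)$. ∎

## Appendix F. Proof that the multi-step attack dominates the single-step attack in every norm

Put $G=N(g)$ and $Q=I(w_0)$. We show by induction that an iterate $\delta$ with accumulated step size $t>0$ satisfies
$$v(\delta)\ge tG+\tfrac12t^2Q=v(tw_0).\tag{12}$$
Equality holds after the first step.

Assume (12), and put $\bar\delta=\delta/t$, so that $\|\bar\delta\|\le1$. Since $g^T\delta\le tG$, inequality (12) implies $I(\bar\delta)\ge Q$. Let $u=g+H\delta$ and $w\in J(u)$. Then
$$u^Tw\ge u^T\bar\delta=\frac{v(\delta)}t+\frac t2I(\bar\delta)\ge G+\frac t2\big(Q+I(\bar\delta)\big)\ge G+tQ.$$
Because $g^Tw\le G$, the same chain gives $2w^TH\bar\delta\ge Q+I(\bar\delta)$. Positive semidefiniteness then yields
$$I(w)\ge2w^TH\bar\delta-I(\bar\delta)\ge Q.$$
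For the next step size $\alpha$, we conclude that
$$v(\delta+\alpha w)=v(\delta)+\alpha u^Tw+\tfrac12\alpha^2I(w)\ge(t+\alpha)G+\tfrac12(t+\alpha)^2Q.$$
This completes the induction. At $t=\beta$, inequality (12) and its consequence $I(\bar\delta)\ge Q$ are the two claims. ∎
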